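# STRONG CONVERGENCE THEOREMS OF SHRINKING ALGORITHMS FOR A FAMILY OF CLOSED MAPPINGS WITH A WELL-POSED LYAPUNOV FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We extend the theorem of Tang, Chang, Liu and Liu on quasi-$\phi$-asymptotically nonexpansive mappings by replacing $\phi(z,\cdot)$ with a general Lyapunov function $V$. We first extend the shrinking projection method to a given uniformly convex family of candidates for $V$. We then construct an algorithm that does not use $V$. It converges strongly to a common fixed point of countably many closed mappings whenever $V$ is well posed for a given averaging operation and the asymptotic errors have a bound known up to a constant factor. For continuous quasi-convex $V$ with bounded sublevel sets, well-posedness is also necessary for such a theorem. Finally, on bounded closed convex sets in uniformly smooth, strictly convex Kadec–Klee spaces, we approximate the sunny nonexpansive retraction onto the nonempty common fixed point set of closed asymptotically quasi-nonexpansive mappings.

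**AMS Subject Classification:** 47H09, 47H10, 47J25

**Key Words:** quasi-$\phi$-asymptotically nonexpansive mapping, Lyapunov function, shrinking projection method, sunny nonexpansive retraction, strong convergence

## 1. Introduction

In what follows, $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, and $J$ is the normalized duality mapping. For smooth $E$, put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A mapping $T:C\to C$ with fixed point set $F(T)\ne\emptyset$ is *quasi-$\phi$-asymptotically nonexpansive* if, for some $k_n\ge1$ with $k_n\to1$,

$$\phi(z,T^nx)\le k_n\phi(z,x),\qquad x\in C,\ z\in F(T),\ n\ge1.\tag{1.1}$$

It is *asymptotically quasi-nonexpansive* if instead

$$\|T^nx-z\|\le k_n\|x-z\|,\qquad x\in C,\ z\in F(T),\ n\ge1.\tag{1.2}$$

In 2008, Takahashi, Takeuchi and Kubota [18] introduced the shrinking projection method in Hilbert spaces. In 2010, Tang, Chang, Liu and Liu [19] studied the version

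$$\begin{cases}
y_n=J^{-1}\big(\alpha_nJSx_n+\beta_nJx_n+\sum_{i}\gamma_{ni}JT_i^nx_n\big),\\
C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)+\xi_n\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases}\tag{1.3}$$

where $\Pi$ is the generalized projection. They assumed that $E$ is uniformly convex and uniformly smooth, that $C$ is bounded, and that $S$ is closed and quasi-$\phi$-nonexpansive. The $T_i$ were closed, asymptotically regular, and satisfied (1.1) uniformly in $i$. Under conditions on the weights, they proved that $x_n\to\Pi_Fx_0$, where $F\neq\emptyset$ is the common fixed point set.

In 2012 and 2013, Qin and Wang [16], Ma, Wang and Chang [15] and Hao [10] allowed additive errors in (1.1) and treated wider classes of reflexive spaces. Related theorems for Bregman distances are due to Reich and Sabach [17] and, in 2026, to Uba [20]. Bauschke, Chen and Wang [1] showed that the shrinking method applies in Hilbert spaces even when demiclosedness fails.

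In all these results the distance-like function is prescribed, and its special form makes each cut a half-space. This mechanism is already lost for (1.2) outside Hilbert spaces. The strong convergence theorems for (1.2) that we know need further hypotheses. For example, those of [2] need $\sum(k_n-1)<\infty$ and additional conditions, while [4] needs the inequality (1.2) for all pairs of points.

Our aim is to remove the dependence on $\phi$. For countable families of closed mappings we prove the following.

1. The shrinking method extends to any uniformly convex family of functions that contains a Lyapunov function with bounded sublevel sets and known error bounds (Theorem 3.1). For $\phi$ this gives the limit $\Pi_Fx_0$ under weaker hypotheses than in [19]. It also covers (1.2) in every uniformly convex space.
2. The Lyapunov function may be unknown, and need only be well posed in the sense of Section 2 (Theorem 3.2). The averaging operation and the order of the errors must be given.
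3. Among continuous quasi-convex functions with bounded sublevel sets, well-posedness cannot be weakened (Theorem 3.3).
4. For (1.2) with $F\ne\emptyset$, the limit can be made the sunny nonexpansive retraction of $x_0$ onto $F$, if $C$ is bounded and $E$ is uniformly smooth, strictly convex and Kadec–Klee (Theorem 3.4).

None of these results assumes asymptotic regularity, Lipschitz continuity, demiclosedness, compactness or summability of the errors.

## 2. Preliminaries

A norm is *Kadec–Klee* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. If $E$ is reflexive, strictly convex and smooth, then $\Pi_Cy$ denotes the unique minimizer of $\phi(\cdot,y)$ on $C$. In this case $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$.

**Lemma 2.1.** (see [11]) *If $E$ is reflexive, strictly convex and smooth, then $\phi(z,\Pi_Cy)+\phi(\Pi_Cy,y)\le\phi(z,y)$ for all $z\in C$ and $y\in E$.*

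**Lemma 2.2.** (see [21]) *Let $E$ be uniformly convex and $R,\varepsilon>0$. There is $\delta>0$ such that $\|\frac{x+y}2\|^2\le\frac12\|x\|^2+\frac12\|y\|^2-\delta$ whenever $\|x\|,\|y\|\le R$ and $\|x-y\|\ge\varepsilon$.*

Let $(X,d)$ be a complete metric space. A mapping $T:X\to X$ is *closed* if its graph is closed. For a family $\{T_i\}_{i\ge1}$ we write $F=\bigcap_iF(T_i)$.

A *mean* on $X$ is any map $m$ from the nonempty finite tuples of points of $X$ into $X$. A set is *$m$-convex* if it contains the mean of every tuple of its points. We use two models, both with $X=C$.

**(A)** The metric is given by the norm, and $m$ is the arithmetic mean. The closure of an $m$-convex set is then convex.

**(B)** $E$ is reflexive, strictly convex and smooth, both $E$ and $E^*$ are Kadec–Klee, and
$$d(x,y)=\|Jx-Jy\|,\qquad m(x_1,\dots,x_k)=\Pi_CJ^{-1}\Big(\frac1k\sum_jJx_j\Big).$$

In (B), $J$ and $J^{-1}$ preserve norms and are norm-to-weak continuous, hence norm continuous. So $d$ is complete and has the same convergent sequences and bounded sets as the norm. Put $\Phi_z(f)=\|z\|^2-2\langle z,f\rangle+\|f\|^2$ for $f\in E^*$. By Lemma 2.1 and convexity,

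$$\phi(z,m(x_1,\dots,x_k))\le\Phi_z\Big(\frac1k\sum_jJx_j\Big)\le\frac1k\sum_j\phi(z,x_j),\qquad z\in C.\tag{2.1}$$

A family $\mathcal V$ of functions on $X$ is *uniformly convex* if, for each bounded $B\subset X$ and $\varepsilon>0$, there is $\delta>0$ with

$$V(m(x,y))\le\tfrac12V(x)+\tfrac12V(y)-\delta\tag{2.2}$$

for all $V\in\mathcal V$ and all $x,y\in B$ with $d(x,y)\ge\varepsilon$.

A function $V:X\to[0,\infty)$ is *well posed* if

(W1) $V(m(x_1,\dots,x_k))\le\max_jV(x_j)$ for all tuples;

(W2) for every nonempty $m$-convex set $A$, every sequence $\{u_n\}\subset A$ with $V(u_n)\to\inf_AV$ is Cauchy.

Interlacing two minimizing sequences shows that (W2) implies

$$\operatorname{diam}\{x\in A:V(x)\le\inf\nolimits_AV+\delta\}\to0\qquad(\delta\downarrow0).\tag{2.3}$$

**Lemma 2.3.** *The following functions are well posed:*

*(i) any $V\ge0$ with bounded sublevel sets such that (W1) holds and $\{V\}$ is uniformly convex;*

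*(ii) in (A), $V(x)=|x-z|$, where $E$ is reflexive, $z\in E$, and $|\cdot|$ is an equivalent strictly convex Kadec–Klee norm (cf. [6]);*

*(iii) in (B), $V=\phi(z,\cdot)$ with $z\in C$.*

*Proof.* Condition (W1) is clear in (ii) and follows from (2.1) in (iii). Let $A$ and $\{u_n\}$ be as in (W2), and put $r=\inf_AV$. In all cases $\{u_n\}$ is bounded.

(i) If $d(u_n,u_k)\ge\varepsilon$, then (2.2) gives $\delta\le\frac12V(u_n)+\frac12V(u_k)-r$. This is impossible for large $n,k$.

(ii) Every weak cluster point of $\{u_n\}$ minimizes $V$ on $\overline A$, and the minimizer $u$ is unique by strict convexity. Thus $u_n\rightharpoonup u$ and $|u_n-z|\to|u-z|$, so $u_n\to u$.

(iii) By (2.1), $\Phi_z\ge r$ on the rational convex combinations of $J(A)$, hence on its closed convex hull. The function $\Phi_z$ is continuous and strictly convex. As in (ii), $Ju_n$ converges weakly to its unique minimizer $f$ on that hull. Since $\Phi_z(Ju_n)\to\Phi_z(f)$, we get $\|Ju_n\|\to\|f\|$. Hence $Ju_n\to f$. □

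An *error array* is a family $\rho=(\rho_{n,i})_{n,i\ge1}$ of nonnegative numbers with $\lim_n\rho_{n,i}=0$ for each $i$. We call $V:X\to[0,\infty)$ a *$\rho$-Lyapunov function* of $\{T_i\}$ if for every $M>0$ there is $K_M\ge0$ such that

$$V(T_i^nx)\le V(x)+K_M\rho_{n,i}\qquad\text{for all }n,i\ge1\text{ whenever }V(x)\le M.\tag{2.4}$$

Let $z\in F$. Under (1.1) the function $\phi(z,\cdot)$ satisfies (2.4), and under (1.2) so does $\|\cdot-z\|$, with $\rho_{n,i}=k_{n,i}-1$ and $K_M=M$. Additive errors tending to zero can be absorbed into $\rho$.

## 3. Main Results

We begin by replacing the projection in (1.3) with the minimization of an upper envelope. The argument is related to Edelstein's construction of asymptotic centers [5].

**Theorem 3.1.** *Let $X$ be a complete metric space with a mean, let $T_i:X\to X$, $i\ge1$, be closed, and let $x_0\in X$. Let $\mathcal V_0$ be a uniformly convex family of functions $X\to[0,\infty)$, and let $(\xi_{n,i})$ be an error array. Suppose that some $V^*\in\mathcal V_0$ has bounded sublevel sets and satisfies*

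$$V^*(T_i^nx)\le V^*(x)+\xi_{n,i}\qquad\text{for all }n,i\ge1\text{ whenever }V^*(x)\le V^*(x_0).\tag{3.1}$$

*For $n\ge0$, define*

$$\begin{cases}
\mathcal V_{n+1}=\{V\in\mathcal V_n: V(T_i^lx_n)\le V(x_n)+\xi_{l,i}\ \text{ for } i\le n+1,\ l=n+1,n+2\},\\
W_{n+1}(x)=\sup\{V(x)-V(x_0):V\in\mathcal V_{n+1}\},\\
x_{n+1}\in X\ \text{ with }\ W_{n+1}(x_{n+1})\le\min\{0,\ \inf_XW_{n+1}+\frac1{n+1}\}.
\end{cases}\tag{3.2}$$

*Then such a choice is always possible, and $\{x_n\}$ converges to a point of $F$.*

*Proof.* The proof has three steps.

(I) *The sequence exists, $V^*\in\mathcal V_n$, and $V^*(x_n)\le V^*(x_0)$.*

This is clear for $n=0$. If it holds for $n$, then (3.1) gives $V^*\in\mathcal V_{n+1}$. Therefore

$$W_{n+1}\ge V^*-V^*(x_0)\ge-V^*(x_0),\qquad W_{n+1}(x_0)=0.\tag{3.3}$$

Thus $r_{n+1}:=\inf_XW_{n+1}$ is finite and nonpositive. If it is negative, a suitable $x_{n+1}$ exists by the definition of the infimum. If it is zero, $x_0$ is suitable. Finally, $W_{n+1}(x_{n+1})\le0$ gives $V^*(x_{n+1})\le V^*(x_0)$.

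(II) *Every minimizing sequence of $W:=\inf_nW_n$ converges.*

The functions $W_n$, which may take the value $+\infty$, decrease to $W$. Hence $r_n\downarrow r:=\inf_XW$, and $r$ is finite by (3.3). Inequality (2.2), with the same $\delta$, is preserved by subtracting constants, taking suprema and passing to decreasing limits. So it holds for $W$.

If $W(u_n)\to r$, then $\{u_n\}$ is bounded, because $V^*\le W+V^*(x_0)$. The argument of Lemma 2.3(i) shows that it is Cauchy.

(III) *The sequence converges to a common fixed point.*

Fix $i$, and let $n\ge i$ and $l\in\{n+1,n+2\}$. By (3.2), $W(x_n)\le r_n+1/n$ and
$$W(T_i^lx_n)\le W_{n+1}(T_i^lx_n)\le W_n(x_n)+\xi_{l,i}\le r_n+\tfrac1n+\xi_{l,i}.$$
Thus interlacing $x_n$, $T_i^{n+1}x_n$ and $T_i^{n+2}x_n$ gives a minimizing sequence of $W$. By (II), the three sequences have one limit $p=\lim x_n$. Since $T_i^{n+1}x_n\to p$ and $T_i(T_i^{n+1}x_n)\to p$, closedness yields $T_ip=p$. □

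For the functions $\phi(z,\cdot)$, the minimizer of the envelope is a generalized projection.

**Corollary 3.1.** *Let $E$ be uniformly smooth, strictly convex and Kadec–Klee. Let $T_i:C\to C$ be closed and satisfy (1.1) with sequences $\{k_{n,i}\}_n$. Let $x_0\in C=C_0$, and suppose that $\phi(z,x_0)\le M$ for some $z\in F$. Put*
$$C_{n+1}=\{z\in C_n:\phi(z,T_i^lx_n)\le\phi(z,x_n)+(k_{l,i}-1)M\ \text{ for } i\le n+1,\ l=n+1,n+2\}$$
*and $x_{n+1}=\Pi_{C_{n+1}}x_0$. Then $x_n\to\Pi_Fx_0$.*

*Proof.* Since $E^*$ is uniformly convex, we are in model (B). The family $\mathcal V_0=\{\phi(z,\cdot):z\in C\}$ is uniformly convex by (2.1) and Lemma 2.2 in $E^*$. Put $\xi_{n,i}=(k_{n,i}-1)M$. For every $z\in F$ with $\phi(z,x_0)\le M$, the function $\phi(z,\cdot)$ can serve as $V^*$.

The family $\mathcal V_n$ corresponds to the closed convex set $C_n$. For $q=\Pi_{C_n}x_0$, Lemma 2.1 gives
$$W_n(q)\le-\phi(q,x_0)\le\phi(q,x)-\phi(q,x_0)\le W_n(x),\qquad x\in C.$$
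So the iteration is an instance of (3.2), and $x_n\to p\in F$.

By step (I), every $z\in F$ with $\phi(z,x_0)\le M$ lies in all the $C_n$. Passing to the limit in Lemma 2.1 gives $\phi(z,p)+\phi(p,x_0)\le\phi(z,x_0)$ for these $z$. Hence $p$ is the unique minimizer of $\phi(\cdot,x_0)$ on $F$. □

**Remark.** Every family admitted in [19, Theorem 3.1] is admitted in Corollary 3.1, with $S$ counted among the $T_i$, and the limit is the same. Our cuts use two consecutive powers. We do not claim that (1.3) itself converges without asymptotic regularity.

The cuts need not be convex. Lemma 2.2 and Theorem 3.1 therefore also give the following.

**Corollary 3.2.** *Let $E$ be uniformly convex, and let $T_i:C\to C$ be closed and satisfy (1.2) with sequences $\{k_{n,i}\}_n$. Let $x_0\in C$, and suppose that $\|z-x_0\|^2\le M$ for some $z\in F$. In model (A), take*
$$\mathcal V_0=\{\|\cdot-z\|^2:z\in C,\ \|z-x_0\|^2\le M\},\qquad \xi_{n,i}=(k_{n,i}^2-1)M.$$
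*Then (3.2) converges strongly to a point of $F$.*

We next dispense with the family $\mathcal V_0$, with uniform convexity and with the bound $M$. The shrinking sets will now be generated by the mappings themselves. The construction draws on the invariant convex sets of Kirk's theorem [12] and on Gold's idea of guesses that are revised only finitely often [8].

Fix an error array $\rho$. Define formal expressions, called *words*, and their *costs* $c$ recursively:

- $I$ is a word, with $c(I)=0$.
- If $w$ is a word, then so is $T_i^nw$ for $n,i\ge1$, with cost $c(w)+\rho_{n,i}$.
- If $w_1,\dots,w_k$ are words, then so is $m(w_1,\dots,w_k)$, with cost $\max_jc(w_j)$.

There are countably many words. Each acts on $X$ through finitely many evaluations, with $I$ acting as the identity. Substituting a word $v$ for every $I$ in $w$ gives a word $wv$, which acts as the composition and has cost $c(w)+c(v)$.

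Enumerate the words as $w_1,w_2,\dots$. Enumerate the pairs consisting of a word and a positive rational as $(v_1,\theta_1),(v_2,\theta_2),\dots$.

**Algorithm.** Fix $x_0\in X$ and $\eta>0$. To compute $x_n$ for $n\ge1$, start from $(a_0,\eta_0)=(x_0,\eta)$. For $j=1,\dots,n$, find the least $l\le n$ such that

$$\begin{cases}
c(v_l)+\theta_l\le\eta_{j-1},\\
d(w_sv_la_{j-1},\,v_la_{j-1})\le2^{-j}\quad\text{for all }s\le n\text{ with }c(w_s)<\theta_l,
\end{cases}\tag{3.4}$$

and put $(a_j,\eta_j)=(v_la_{j-1},\theta_l)$. Stop early if there is no such $l$. Let $x_n$ be the last $a_j$ defined.

Each $x_n$ requires finitely many operations, and these involve only $d$, $m$, $\rho$ and the $T_i$.

**Theorem 3.2.** *Let $X$ be a complete metric space with a mean, and let $T_i:X\to X$, $i\ge1$, be closed. If $\{T_i\}$ has a well-posed $\rho$-Lyapunov function, then for every $x_0\in X$ and $\eta>0$ the sequence generated by (3.4) converges to a point of $F$.*

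*Proof.* Let $V$ be such a function. For $a\in X$ and $\lambda>0$, put $G(a,\lambda)=\{wa:c(w)<\lambda\}$. This set contains $a$ and is $m$-convex. Moreover,

$$c(v)+\theta\le\lambda\quad\Longrightarrow\quad G(va,\theta)\subset G(a,\lambda).\tag{3.5}$$

(I) *For all $a\in X$ and $\lambda,\varepsilon>0$, there are a word $v$ and a rational $\theta>0$ with $c(v)+\theta\le\lambda$ and $\operatorname{diam}G(va,\theta)\le\varepsilon$.*

Let $A=G(a,\lambda)$ and $r=\inf_AV$. By (2.3), there is $\delta>0$ such that $A'=\{x\in A:V(x)\le r+2\delta\}$ has diameter at most $\varepsilon$. Choose $v$ with $c(v)<\lambda$ and $V(va)\le r+\delta$. Put $K=K_{r+2\delta}$, and choose a rational $\theta>0$ with $c(v)+\theta\le\lambda$ and $K\theta\le\delta$. We claim that

$$V(wva)\le V(va)+Kc(w)\le r+2\delta\qquad\text{whenever }c(w)<\theta.\tag{3.6}$$

We use induction on the construction of $w$, noting that its subwords also have cost less than $\theta$. The case $w=I$ is trivial, and the case of a mean follows from (W1). If $w=T_i^nw'$, then $V(w'va)\le r+2\delta$ by induction, so (2.4) applies at $w'va$ and gives (3.6).

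By (3.5) and (3.6), $G(va,\theta)\subset A'$.

(II) *The unrestricted procedure determines a point of $F$.*

Run (3.4) with no upper bound on $j$, $l$ or $s$. By (I), it never stops. Denote the selected indices by $l_j^*$ and the resulting pairs by $(a_j^*,\eta_j^*)$. The sets $G_j=G(a_j^*,\eta_j^*)$ decrease by (3.5), and $\operatorname{diam}G_j\le2^{1-j}$ for $j\ge1$. By completeness, their closures intersect in a single point $p$.

Fix $i$. For each $j$, choose $n_j$ with $\rho_{n_j,i}<\eta_j^*$ and $\rho_{n_j+1,i}<\eta_j^*$. Then $u_j=T_i^{n_j}a_j^*$ and $T_iu_j$ both belong to $G_j$, so both tend to $p$. Closedness gives $T_ip=p$.

(III) *The sequence $\{x_n\}$ converges to $p$.*

We show by induction on $j$ that, for all large $n$, the computation of $x_n$ reaches level $j$ with the pair $(a_j^*,\eta_j^*)$. This is trivial for $j=0$. Assume it for $j-1$. Each $l<l_j^*$ violates either the first line of (3.4) or the second line for some index $s(l)$. The index $l_j^*$ violates neither. Hence $l_j^*$ is selected once $n$ also exceeds $j$, $l_j^*$ and the finitely many $s(l)$.

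By (3.5), all later points in that computation lie in $G_j$. Thus $d(x_n,p)\le2^{1-j}$ for all large $n$. Since $j$ is arbitrary, $x_n\to p$. □

Combining Theorem 3.2 with Lemma 2.3 gives the following.

**Corollary 3.3.** *Let $T_i:C\to C$ be closed, and let $\rho$ be an error array. Suppose that, for some $K\ge0$,*
$$V(T_i^nx)\le(1+K\rho_{n,i})V(x)+K\rho_{n,i},\qquad x\in C,\ n,i\ge1,$$
*where one of the following holds:*

*(a) in model (A), $E$ is reflexive and $V=|\cdot-z|$ for some $z\in E$ and some equivalent strictly convex Kadec–Klee norm $|\cdot|$;*

*(b) in model (B), $V=\phi(z,\cdot)$ for some $z\in C$.*

*Then (3.4) converges strongly to a point of $F$. The algorithm does not depend on $K$, on $z$ or on $|\cdot|$.*

The next theorem shows that the hypothesis on $V$ is exact within a natural class. Its proof uses Klee's construction of a closed ray [13].

**Theorem 3.3.** *Let $V:E\to[0,\infty)$ be continuous, with bounded convex sublevel sets. In model (A), the following are equivalent.*

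*(a) $V$ is well posed on $E$.*

*(b) For every $C$, every error array $\rho$, and every sequence of closed self-mappings of $C$ with $\rho$-Lyapunov function $V|_C$, the algorithm (3.4) converges to a common fixed point.*

*(c) If $C$ is bounded, any two continuous self-mappings of $C$ that have $V|_C$ as a $\rho$-Lyapunov function, for some $\rho$, have a common fixed point.*

*Proof.* Theorem 3.2 gives (a)⇒(b), and (b)⇒(c) is clear.

Suppose that (a) fails. Since (W1) holds, some $m$-convex set $A$ contains a minimizing sequence $\{u_n\}$ that is not Cauchy. Put $r=\inf_AV$ and $C=\overline A\cap\{V\le r+1\}$. This set is bounded, closed and convex, and $V\ge r$ on it. We may assume that $\{u_n\}\subset C$.

If $\{u_n\}$ is relatively compact, it has two distinct cluster points, both minimizing $V$ on $C$. The two corresponding constant mappings violate (c), with $\rho=0$.

Otherwise there is $\delta>0$ such that, for every finite-dimensional subspace $L$, infinitely many $u_n$ have distance at least $\delta$ from $L$. Indeed, if no such $\delta$ existed, the bounded set $\{u_n\}$ would be totally bounded. Passing to a subsequence, we may assume that
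$$\operatorname{dist}(u_{n+1},L_n)\ge\delta\quad(n\ge0),\qquad L_n=\operatorname{span}\{u_1,\dots,u_n\},\quad L_0=\{0\}.$$

Define $\gamma:[1,\infty)\to C$ by $\gamma(n+s)=(1-s)u_n+su_{n+1}$ for $s\in[0,1]$. It is continuous, and it is injective by linear independence. With $B=\sup_n\|u_n\|$,
$$\operatorname{dist}(\gamma(n+s),L_{n-1})\ge\max\{s\delta,\ (1-s)\delta-sB\}\ge\frac{\delta^2}{2\delta+B}.$$
Hence $\{\gamma(t_k)\}$ has no Cauchy subsequence when $t_k\to\infty$. It follows that $\gamma$ is a homeomorphism onto a closed subset of $C$.

By Tietze's theorem, there is a continuous $h:C\to[1,\infty)$ with $h(\gamma(t))=t+1$. The continuous mapping $T=\gamma\circ h$ has no fixed point, since its values lie on the ray and it shifts the ray. Also $T^nx=\gamma(h(x)+n-1)$, so
$$V(T^nx)\le\sup_{j\ge n}V(u_j)\le V(x)+\rho_n,\qquad\rho_n:=\sup_{j\ge n}V(u_j)-r\to0.$$
Thus the pair $T,T$ violates (c). □

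Theorem 3.2 does not say which point of $F$ is obtained. For the class (1.2) we now select a canonical one, by combining Halpern steps [9] with a selection rule of Lepskii's type [14].

Assume that $E$ is uniformly smooth, strictly convex and Kadec–Klee, and that $\operatorname{diam}C\le D$ with $0<D<\infty$. Let $T_i:C\to C$ be closed and satisfy (1.2) with sequences $\{k_{n,i}\}_n$. Let $F\ne\emptyset$ and $x_0\in C$. Put
$$\omega(t)=\sup\{\|Jx-Jy\|:\|x\|,\|y\|\le D,\ \|x-y\|\le tD\}.$$
For an integer $N\ge2$, write $t=1/N$ and
$$\tau_N=D\omega(t)+3D^2t,\qquad\varepsilon_N=\sqrt{\tau_N}+Dt^2.$$
Since $J$ is uniformly continuous on bounded sets, $\varepsilon_N\downarrow0$.

For $a\in C$, let $x_n^N(a)$ be generated by (3.4) in model (A), with starting point $a$, with $\eta=t^2$, and with $\rho_{n,i}=k_{n,i}-1$. Put $S_{N,n}a=x_j^N(a)$, where $j\in\{1,\dots,n\}$ is the least index such that $\|x_l^N(a)-x_j^N(a)\|\le Dt^2$ for all $j\le l\le n$. For $n\ge2$, define

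$$\begin{cases}
b_0=S_{N,n}x_0,\quad b_{k+1}=S_{N,n}(tx_0+(1-t)b_k),\quad q_{N,n}=b_{N^2},\\
N(n)=\max\{N\in\{2,\dots,n\}:\|q_{N,n}-q_{j,n}\|\le2\varepsilon_j\text{ for }2\le j\le N\},\\
y_n=q_{N(n),n}.
\end{cases}\tag{3.7}$$

Each $y_n$ requires finitely many evaluations of the mappings.

**Theorem 3.4.** *Under these assumptions there is a unique $q\in F$ such that*

$$\langle x_0-q,J(z-q)\rangle\le0\qquad\text{for all }z\in F,\tag{3.8}$$

*and $y_n\to q$ strongly. The mapping $x_0\mapsto q$ is the sunny nonexpansive retraction of $C$ onto $F$.*

*Proof.* We argue in five steps.

(I) *For fixed $N$, the points $b_0,\dots,b_{N^2}$ are eventually independent of $n$.*

By Corollary 3.3(a), $x_n^N(a)$ converges to some $R_Na\in F$. For $z\in F$, induction on words gives $\|wa-z\|\le\|a-z\|+Dc(w)$. Since $x_n^N(a)\in G(a,t^2)$,

$$\|R_Na-z\|\le\|a-z\|+Dt^2,\qquad z\in F.\tag{3.9}$$

The index $j$ defining $S_{N,n}a$ is nondecreasing in $n$, and it is bounded because $\{x_n^N(a)\}$ is Cauchy. So $S_{N,n}a$ is eventually constant, with final value within $Dt^2$ of $R_Na$. Induction on $k$ proves the claim.

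From now on, $b_k$ denotes the final value and $q_N=b_{N^2}$. Put $p_0=R_Nx_0$ and $p_{k+1}=R_N(tx_0+(1-t)b_k)$. Then $p_k\in F$ and $\|b_k-p_k\|\le Dt^2$.

(II) *A one-step estimate.*

Let $g(b,z)=\langle x_0-b,J(b-z)\rangle$. Since $J$ is odd,

$$g(b,z)+g(z,b)=-\|b-z\|^2.\tag{3.10}$$

Let $z\in F$ and $h_k=p_k+t(x_0-p_k)\in C$. By (3.9), $\|p_{k+1}-z\|\le\|h_k-z\|+2Dt^2$. Both norms are at most $D$, so
$$\|p_{k+1}-z\|^2\le\|h_k-z\|^2+4D^2t^2.$$
The subgradient inequality for $\|\cdot\|^2$ gives
$$\|h_k-z\|^2\le\|p_k-z\|^2+2t\langle x_0-p_k,J(h_k-z)\rangle,$$
and $\|J(h_k-z)-J(p_k-z)\|\le\omega(t)$. With $\sigma=D\omega(t)+2D^2t$, we obtain

$$\|p_{k+1}-z\|^2\le\|p_k-z\|^2+2t\big(g(p_k,z)+\sigma\big).\tag{3.11}$$

(III) *Problem (3.8) has a unique solution.*

Summing (3.11) over $0\le k<N^2$ gives

$$\frac1{N^2}\sum_{k<N^2}g(p_k,z)\ge-\sigma-\frac{D^2}{2N}\ge-\tau_N,\qquad z\in F.\tag{3.12}$$

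Let $p_l'$ be the points associated with another integer $N'\ge2$. Average (3.12) over $z=p_l'$, do the same with $N$ and $N'$ exchanged, and add. By (3.10),
$$\frac1{N^2N'^2}\sum_{k<N^2}\sum_{l<N'^2}\|p_k-p_l'\|^2\le\tau_N+\tau_{N'}.$$
By convexity of $\|\cdot\|^2$, the averages $N^{-2}\sum_{k<N^2}p_k$ form a Cauchy sequence, with some limit $q\in C$. Using convexity in $l$ alone and letting $N'\to\infty$, we get

$$\frac1{N^2}\sum_{k<N^2}\|p_k-q\|^2\le\tau_N.\tag{3.13}$$

Hence $\operatorname{dist}(q,F)=0$. The set $F$ is closed because the $T_i$ are closed, so $q\in F$.

For $z\in F$, the function $g(\cdot,z)$ is bounded on $C$ and continuous at $q$. By (3.13) and Chebyshev's inequality, the left side of (3.12) tends to $g(q,z)$. Thus $g(q,z)\ge0$, which is (3.8). Uniqueness follows from (3.10).

(IV) *We have $\|q_N-q\|\le\varepsilon_N$.*

Since $g(q,p_k)\ge0$, identity (3.10) gives $g(p_k,q)\le-\|p_k-q\|^2$. So (3.11) yields
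$$\|p_{k+1}-q\|^2\le(1-2t)\|p_k-q\|^2+2t\sigma.$$
Therefore $\|p_{N^2}-q\|^2\le e^{-2N}D^2+\sigma\le\tau_N$. The claim follows because $\|q_N-p_{N^2}\|\le Dt^2$.

(V) *The sequence $\{y_n\}$ converges to $q$.*

Fix $j\ge2$. By (I), for large $n$ we have $q_{N,n}=q_N$ for all $2\le N\le j$. By (IV), $\|q_j-q_N\|\le2\varepsilon_N$ for these $N$. Hence $N(n)\ge j$, and
$$\|y_n-q\|\le\|y_n-q_j\|+\|q_j-q\|\le3\varepsilon_j.$$
Thus $y_n\to q$.

If $x_0\in F$, then (3.8) gives $q=x_0$, so $x_0\mapsto q$ is a retraction. In a smooth space, a retraction is sunny and nonexpansive exactly when it satisfies (3.8) at every point [7, Lemma 1.13.1]. □

**Remark.** Two examples show that the class of mappings is strictly larger than that of [19].

(1) In $\mathbb R^2$ with the $\ell_4$ norm, let $z=(1,0)$ and $Tx=2z-x$. This isometry satisfies (1.2). For $x=(2,-1)$ and odd $n$, however, $\phi(z,T^nx)=2$, whereas $\phi(z,x)=1+17^{-1/2}$. So (1.1) fails.

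(2) On $\mathbb R^2$, let $T(s,t)=(t|t|,\operatorname{sgn}(s)\sqrt{|s|})$. This continuous mapping preserves $V(s,t)=s^2+t^4$, which is well posed by Lemma 2.3(i). Hence Theorem 3.2 applies. Here $T^2=I$, and $F(T)=\{(s,t):s=t|t|\}$ is not convex. In every norm, $\|T(s,0)\|/\|(s,0)\|\to\infty$ as $s\to0$. Taking $z=0$ shows that neither (1.1) nor (1.2) holds in any norm.

**Remark.** We make no claim of computational efficiency. The envelope in (3.2) may be hard to minimize, and (3.4) is an exhaustive finite search for which we give no rate of convergence.
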